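# An Elementary Proof of Subspace Consistency for Poisson Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods summarize a continuous-time network by a low-dimensional subspace. The subspace theorem of Romero, De Bie, Heard and Modell gives the estimation rate $(N\rho_N)^{-1/2}$ for a low-rank Poisson model. Its proof combines a Poisson Bernstein inequality, a truncation, and the sharp random matrix inequality of Bandeira and van Handel. We give a short proof that needs none of these. The rate comes from a variance computation, and the only results quoted are Campbell's formula and Weyl's inequality. The proof also lowers the density requirement from $N\rho_N=\omega(\log^3N)$ to $\omega(\log N)$. The printed theorem omits two conditions that its proof uses. We state them, and show that it is false without either one. Campbell's formula also gives a short proof of the accompanying central limit theorem.

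## 1 Introduction

A dynamic network records which pairs of nodes interact, and when. Romero et al. [1] analyze such data in two stages. They first estimate a **common subspace** by a singular value decomposition, and then test the **affinity coefficients** obtained by projecting onto it. Their main guarantee [1, Theorem 4.1] is the rate of convergence of the first stage.

The usual route to such a rate divides the spectral norm of the noise by the size of the signal. This forces a choice. Elementary bounds on the norm lose a factor $\sqrt{\log N}$, which then appears in the rate. Sharp bounds remove the factor, but are much harder to prove.

In this paper we avoid the choice by separating two roles of the noise. The size of the error depends only on how the noise acts on a fixed number of deterministic vectors, and this is a variance computation. The spectral norm only has to be smaller than the signal. A lost logarithm is harmless for that purpose, and for Poisson noise the required bound takes a few lines.

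**Contributions.** Section 3 sets out the model and the hypotheses used in [1]. Section 4 states the subspace theorem under weaker hypotheses, together with the central limit theorem. Section 5 shows that the two corrections to the printed subspace theorem cannot be avoided. The new proof is in Appendix A.

## 2 Related Work

Our argument draws on three lines of work.

**Spectral Embedding of Poisson Networks.** Error bounds for related estimators appear in [3, 4]. The only earlier proof of the present theorem that we know is the one in [1]. It derives a scalar Bernstein inequality by a double limit, conditions on all entries being $O(\log N)$, and applies [2, Corollary 3.12] to a symmetric dilation. That corollary rests on a comparison with Gaussian matrices and on concentration of measure.

**Perturbation of Singular Subspaces.** Our deterministic step is the residual form of Wedin's theorem [5, 6], which we reprove. The idea of exploiting the weak action of random noise on fixed directions is well known; see for example [7].

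**Moments of Random Matrices and Poisson Integrals.** A tail bound of the same order as that given by our Lemma 1 is due to Bacry, Gaïffas and Muzy [8, Corollary 1], who use matrix stochastic calculus. We prove the lemma by the trace method [9]. We bound each partition separately, as Buchholz [10] does for pairings, and sum out one vertex at a time, as in [2]. The moment formula for Poisson integrals is classical (see [12]), and so is the characteristic function argument for their normality [14]. Our contribution is to show that these elementary ingredients already give the rate in [1].

## 3 Subspace Estimation in Dynamic Networks

### 3.1 The Model and the Estimator

In the COSIP model of [1], the $\mathbb Y_{uv}$, $(u,v)\in[N]^2$, are independent Poisson processes on $\mathcal T=[0,T]$. Their intensities form the matrix
$$\Lambda(t)=US(t)U^\top,$$
where $U\in\mathbb R^{N\times D}$ has orthonormal columns. Write
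$$\mathbb Y(\phi)=\int\phi\,d\mathbb Y,\qquad \Lambda(\phi)=\int\phi(t)\Lambda(t)\,dt,\qquad \lambda_{uv}=\int\Lambda_{uv}(t)\,dt .$$
The **largest expected degree** $d_N$ is the largest row or column sum of $(\lambda_{uv})$.

Let $\phi^1,\dots,\phi^B$ be orthonormal in $L^2(\mathcal T)$. As in the proof in [1], the rank $D$ and these functions are fixed, and the functions are bounded, say $|\phi^b|\le L$. The estimator $\hat U$ consists of $D$ leading left singular vectors of
$$X=[\,\mathbb Y(\phi^1)^\top\mid\cdots\mid\mathbb Y(\phi^B)^\top\,]\in\mathbb R^{N\times NB}.$$
We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### 3.2 The Statement to Be Proved

Fix $R(t)=\sum_bC^b\phi^b(t)$ such that $\Delta=\sum_b(C^b)^\top C^b$ has full rank, and let $\rho_N\le1$. Theorem 4.1 of [1] assumes
$$N\rho_N=\omega(\log^3N),\qquad \|U\|_{2,\infty}=O\Big(\sqrt{\tfrac{\log N}{N\rho_N}}\Big),\tag{1}$$
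and concludes that $\|\hat UQ-U\|=O_{\mathbb P}((N\rho_N)^{-1/2})$ for some orthogonal $Q$. Its proof also uses
$$S(t)=N\rho_NR(t),\qquad d_N=O(N\rho_N).\tag{2}$$

**The scaling.** The printed statement has $S=\rho_NR$, while the proof computes with $S=N\rho_NR$ throughout.

**The degree bound.** Let $\nu$ be the largest row or column sum of the entrywise variances of $X$. The proof in [1] takes $\nu=O(N\rho_N)$ when it applies [2]. This does not follow from (1), and it is equivalent to $d_N=O(N\rho_N)$.

To see the equivalence, note first that $\nu\le BL^2d_N$. Conversely, the total incoming or outgoing intensity $g\ge0$ of a node lies in the span of the $\phi^b$ and satisfies $\sum_b\int g\,(\phi^b)^2\le B\nu$. On this fixed finite-dimensional space, $\int|g|$ and $\sum_b\int|g|(\phi^b)^2$ are equivalent norms. Hence $d_N=O(\nu)$.

Thus (2) assumes nothing beyond what the original proof uses, and Section 5 shows that the theorem is false if either part is dropped. Given the scaling, the degree bound is automatic under the usual incoherence condition $\|U\|_{2,\infty}=O(N^{-1/2})$.

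## 4 Guarantees from Campbell's Formula

### 4.1 Poisson Integrals and Partitions

For a bounded measurable $f=(f_{uv}(t))$, put
$$\langle f\rangle=\sum_{u,v}\int f_{uv}(t)\Lambda_{uv}(t)\,dt,\qquad I(f)=\sum_{u,v}\int f_{uv}\,d\mathbb Y_{uv}-\langle f\rangle .$$
Campbell's formula [11, §3.2] states that, for real $f$ and $z\in\mathbb C$,
$$\mathbb E\,e^{zI(f)}=\exp\langle e^{zf}-1-zf\rangle.\tag{3}$$
Let $\Pi_n$ be the set of partitions of $[n]$ with no singleton block. Taking $zf=\sum_i\theta_if_i$ and comparing coefficients of $\theta_1\cdots\theta_n$ gives
$$\mathbb E\prod_{i=1}^nI(f_i)=\sum_{\pi\in\Pi_n}\prod_{A\in\pi}\Big\langle\prod_{i\in A}f_i\Big\rangle.\tag{4}$$

At most $\binom nj j^{n-j}$ partitions of $[n]$ have $j$ blocks: choose the least elements of the blocks, then assign the rest. A partition in $\Pi_{2m}$ has at most $m$ blocks. So for $y\ge m$,
$$\sum_{\pi\in\Pi_{2m}}y^{|\pi|}\le\sum_{j=1}^m\binom{2m}{j}m^{2m-j}y^j\le(4my)^m.\tag{5}$$

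### 4.2 First Stage: The Subspace

**Theorem 4.1 (Subspace consistency).** *Suppose that $\Delta$ has full rank and that (2) holds. There are orthogonal matrices $Q$ with the following properties.*

*(a) If $N\rho_N=\omega(\log N)$, then*
$$\|\hat UQ-U\|\le\|\hat UQ-U\|_F=O_{\mathbb P}\Big(\frac1{\sqrt{N\rho_N}}\Big).$$

*(b) If (1) holds, there is a constant $K$ such that $\|\hat UQ-U\|_F\le K/\sqrt{N\rho_N}$ with probability $1-N^{-\omega(1)}$.*

Part (a) contains the theorem of [1], with $O_{\mathbb P}$ in its usual sense of boundedness in probability. Some papers, such as [4], use $O_{\mathbb P}$ for bounds that hold with overwhelming probability. Part (b) covers that reading too. The proof is in Appendix A.

### 4.3 Second Stage: The Affinity Coefficients

The empirical affinity coefficients are $\hat{\mathbb S}(\phi^b)=\hat U^\top\mathbb Y(\phi^b)\hat U$. The proof of [1, Theorem 4.2] treats $\hat U$ as nonrandom, and we make this explicit.

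**Theorem 4.2 (Asymptotic normality).** *Let $\hat U$ be deterministic with orthonormal columns. Suppose that $\Lambda_{uv}(t)\ge\alpha_N>0$ and $\hat U_{up}^2\le\mu_N/N$ for all $u,v,p,t$, and that $\mu_N/(N\sqrt{\alpha_N})\to0$. Then*
$$\frac{\hat{\mathbb S}_{pq}(\phi^b)-\mathbb E\,\hat{\mathbb S}_{pq}(\phi^b)}{\sqrt{\operatorname{Var}\hat{\mathbb S}_{pq}(\phi^b)}}\xrightarrow{d}\mathcal N(0,1).$$

The proof is in Appendix B. In place of our last condition, [1] assumes $\Lambda_{uv}(t)\le\beta_N$ and $\mu_N^3(\beta_N/\alpha_N)^{3/2}/N\to0$. These give
$$\mu_N/(N\sqrt{\alpha_N})=o(N^{-2/3}\beta_N^{-1/2}),$$
so they imply our condition whenever $\beta_N=\Omega(N^{-4/3})$. The third-moment bound $O(\beta_N^{3/2})$ in [1] requires the stronger condition $\beta_N=\Omega(1)$.

Some lower bound is necessary. Take $\mathcal T=[0,1]$, $\Lambda_{uv}\equiv N^{-3}$, $\phi^b\equiv1$ and a constant unit vector $\hat U$. The statistic is then a standardized Poisson$(1/N)$ variable, which tends to $0$ in probability.

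## 5 Counterexamples

Both examples have $\mathcal T=[0,1]$, $B=D=1$ and $\phi^1=R\equiv1$. Thus $U$ is a unit vector, $Q=\pm1$, and $X$ has independent Poisson entries.

**Without the scaling.** Take $\rho_N=1$, $U_i=N^{-1/2}$ and $S=\rho_NR$, as printed. Then (1) and the degree bound hold. The rows of $X$ vanish independently with probability $e^{-1}$, and $\hat U$ vanishes on those rows whenever $X\ne0$. Hence $\|\hat UQ-U\|^2\ge e^{-1}-o_{\mathbb P}(1)$.

**Without the degree bound.** Condition (1) permits a hub that captures the leading singular vector. This localization effect is known for adjacency matrices [13].

**Proposition 5.1.** *Let $s=N\rho_N$ satisfy $s=\omega(\log^3N)$ and $s=o(N^{1/3})$. Take $S=sR$ and*
$$U_1=s^{-1/2},\qquad U_i=\sqrt{\frac{1-1/s}{N-1}}\quad(i\ge2).$$
*Then (1) holds, but $\min_{Q=\pm1}\|\hat UQ-U\|\to\sqrt2$ in probability.*

The proof is in Appendix C.

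## 6 Discussion and Conclusion

The rate in [1] follows from a second moment, once a rough bound shows that the signal dominates the noise. Because Poisson moments are explicit, the rough bound needs no truncation.

The argument has limits. It does not give the sharp estimate $\|X-\mathbb EX\|=O_{\mathbb P}(\sqrt{N\rho_N})$, which the theorem does not need. Like [1], it keeps the basis fixed as $N$ grows. Finally, neither proof of asymptotic normality covers a matrix $\hat U$ estimated from the same events as the coefficients.

## References

[1] R. Romero, T. De Bie, N. Heard and A. Modell. Multiresolution analysis and statistical thresholding on dynamic networks. *NeurIPS*, 2025. arXiv:2506.01208.

[2] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

[3] A. Modell, I. Gallagher, E. Ceccherini, N. Whiteley and P. Rubin-Delanchy. Intensity profile projection: a framework for continuous-time representation learning for dynamic networks. *NeurIPS*, 2023.

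[4] J. Corneck, E. A. K. Cohen and F. Sanna Passino. Spectral embedding of inhomogeneous Poisson processes on multiplex networks. arXiv:2601.16784, 2026.

[5] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT* 12, 1972.

[6] Y. Chen, Y. Chi, J. Fan and C. Ma. Spectral methods for data science: a statistical perspective. *Found. Trends Mach. Learn.* 14, 2021.

[7] S. O'Rourke, V. Vu and K. Wang. Random perturbation of low rank matrices: improving classical bounds. *Linear Algebra Appl.* 540, 2018.

[8] E. Bacry, S. Gaïffas and J.-F. Muzy. Concentration inequalities for matrix martingales in continuous time. arXiv:1412.7705.

[9] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica* 1, 1981.

[10] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.

[11] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

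[12] N. Privault. Moments of Poisson stochastic integrals with random integrands. arXiv:1204.4854, 2012.

[13] T. Martin, X. Zhang and M. E. J. Newman. Localization and centrality in networks. *Phys. Rev. E* 90, 2014.

[14] S. O. Rice. Mathematical analysis of random noise. *Bell Syst. Tech. J.* 23, 1944.

# Appendix

## A Proof of Theorem 4.1

Put $s=N\rho_N$ and $d=\max(d_N,s)=O(s)$. Write $X=M+H$, where $M=\mathbb EX$ and
$$H=[Z_1^\top\mid\cdots\mid Z_B^\top],\qquad Z_b=\mathbb Y(\phi^b)-\Lambda(\phi^b).$$
Orthonormality of the basis gives $\Lambda(\phi^b)=sUC^bU^\top$. With $W=I_B\otimes U$, which has orthonormal columns, we get
$$M=sU[(C^1)^\top\mid\cdots\mid(C^B)^\top]W^\top,\qquad MM^\top=s^2U\Delta U^\top.$$
So the $D$-th singular value of $M$ is $\sigma=s\sqrt{\lambda_{\min}(\Delta)}=\Theta(s)$.

**Reducing to fixed directions.** Let $\hat U\hat\Sigma\hat V^\top$ be the rank-$D$ truncated SVD of $X$. Set
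$$P=I-UU^\top,\quad P'=I-WW^\top,\quad a=\|P\hat U\|_F,\quad a'=\|P'\hat V\|_F .$$
Since $PM=0$ and $MP'=0$,
$$P\hat U\hat\Sigma=PH(WW^\top+P')\hat V,\qquad P'\hat V\hat\Sigma=P'H^\top(UU^\top+P)\hat U .$$
By Weyl's inequality, every diagonal entry of $\hat\Sigma$ is at least $\sigma-\|H\|$. Taking Frobenius norms and adding gives
$$(\sigma-\|H\|)(a+a')\le r+\|H\|(a+a'),\qquad r:=\|HW\|_F+\|H^\top U\|_F .$$

Take an SVD $\hat U^\top U=O_1\operatorname{diag}(c_i)O_2^\top$ and put $Q=O_1O_2^\top$. As $0\le c_i\le1$,
$$\|\hat UQ-U\|_F^2=2\sum_i(1-c_i)\le2\sum_i(1-c_i^2)=2a^2 .$$
Therefore
$$\|\hat UQ-U\|_F\le 3r/\sigma\qquad\text{whenever }\|H\|\le\sigma/4.\tag{6}$$

**Computing the rate.** The entries of $Z_b$ are independent and centered. For a deterministic unit vector $x$,
$$\mathbb E\|Z_bx\|^2=\sum_{u,v}x_v^2\,\Lambda_{uv}\big((\phi^b)^2\big)\le L^2d,$$
and the same bound holds for $Z_b^\top$. If $x_1,\dots,x_D$ denote the columns of $U$, then
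$$\|HW\|_F^2=\sum_{b,p}\|Z_b^\top x_p\|^2,\qquad\|H^\top U\|_F^2=\sum_{b,p}\|Z_bx_p\|^2.\tag{7}$$
Markov's inequality gives $r=O_{\mathbb P}(\sqrt s)$, so $r/\sigma=O_{\mathbb P}(s^{-1/2})$.

**Checking that the signal dominates.** We use the following rough bound, proved in Section A.1. It does not use the low-rank structure.

**Lemma 1.** *Let $Z=\mathbb Y(\phi)-\Lambda(\phi)$ with $|\phi|\le L$, and let all row and column sums of $(\lambda_{uv})$ be at most $d$. For every integer $1\le k\le d$,*
$$\mathbb E\|Z\|^{2k}\le N(4L^2kd)^k .$$

Since $\|H\|^2\le\sum_b\|Z_b\|^2$, Markov's inequality gives
$$\mathbb P\big(\|H\|>2eL\sqrt{Bkd}\big)\le BNe^{-2k}.\tag{8}$$
Take $k=\lceil\log N\rceil=o(s)$. Then $\sqrt{kd}=o(\sigma)$, so for large $N$ we have $\|H\|\le\sigma/4$ with probability at least $1-B/N$. Part (a) now follows from (6). ∎

### A.1 Proof of Lemma 1

For $w=(w_0,\dots,w_{2k})\in[N]^{2k+1}$, let $e_i=(w_{i-1},w_i)$ for odd $i$ and $e_i=(w_i,w_{i-1})$ for even $i$. Then
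$$\|Z\|^{2k}\le\operatorname{tr}(ZZ^\top)^k=\sum_{w:\,w_{2k}=w_0}\ \prod_{i=1}^{2k}Z_{e_i}.$$
Apply (4) to each product. A block $A$ contributes zero unless all $e_i$ with $i\in A$ equal a single pair $e$. In that case it contributes $\Lambda_e(\phi^{|A|})$, whose modulus is at most $L^{|A|}\lambda_e$. Taking absolute values and dropping the constraint $w_{2k}=w_0$, we obtain
$$\mathbb E\|Z\|^{2k}\le L^{2k}\sum_{\pi\in\Pi_{2k}}\sum_w\prod_{i=1}^{2k}g_i,$$
where
$$g_i=\begin{cases}\lambda_{e_i}&\text{if $i$ is the least element of its block,}\\ \mathbf 1\{e_i=e_j\}&\text{if the least element of its block is }j<i.\end{cases}$$

The factor $g_i$ depends only on $w_0,\dots,w_i$. Its sum over $w_i$ is at most $d$ in the first case and at most $1$ in the second. Summing over $w_{2k},w_{2k-1},\dots,w_0$ in that order gives $\sum_w\prod_ig_i\le Nd^{|\pi|}$. Now apply (5) with $m=k$ and $y=d$. ∎

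### A.2 Overwhelming Probability

This subsection is needed only for part (b). We replace the second moment of $\|Zx\|$ by a higher one.

**Lemma 2.** *In the setting of Lemma 1, suppose also that $\lambda_{uv}\le k$ for all $u,v$. For every deterministic unit vector $x$,*
$$\mathbb E\|Zx\|^{2k}\le\big(8L^2(d+k^3)\big)^k,$$
*and likewise for $Z^\top$.*

*Proof.* The coordinates $\xi_u=(Zx)_u$ are independent. Put $\gamma_u=\sum_vx_v^2\lambda_{uv}$, so that $\gamma_u\le k$ and $\sum_u\gamma_u\le d$. We have $\xi_u=I(f)$, where $f_{uv}=x_v\phi$ on row $u$ and $f=0$ elsewhere. Since $|x_v|\le1$, we have $|\langle f^j\rangle|\le L^j\gamma_u$ for $j\ge2$. For $1\le m\le k$, (4) and (5) give
$$\mathbb E\,\xi_u^{2m}\le L^{2m}\sum_{\pi\in\Pi_{2m}}\gamma_u^{|\pi|}\le L^{2m}\frac{\gamma_u}k(4mk)^m\le(8L^2)^m\gamma_u\,k^{2(m-1)}.$$
The last step uses $m^m\le2^mk^{m-1}$.

Expand $(\sum_u\xi_u^2)^k$ and group the terms by the partition $\tau$ of $[k]$ that records equal indices. Independence and the partition count of Section 4.1 give
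$$\mathbb E\|Zx\|^{2k}\le\sum_\tau\prod_{A\in\tau}\sum_u\mathbb E\,\xi_u^{2|A|}\le(8L^2)^k\sum_{j=1}^k\binom kjk^{k-j}d^jk^{2(k-j)}\le\big(8L^2(d+k^3)\big)^k .$$
The hypotheses are invariant under transposition. ∎

Now assume (1) and take $k=\lceil s^{1/3}\rceil$. Then $k=\omega(\log N)$, $k=o(s)$ and $k^3=O(s)$. Moreover,
$$\lambda_{uv}\le s\|U\|_{2,\infty}^2\Big\|\int R(t)\,dt\Big\|=O(\log N),$$
which is at most $k$ for large $N$.

By Lemma 2 and Markov's inequality, each of the $2BD$ terms in (7) is at most $8e^2L^2(d+k^3)=O(s)$, except with probability $e^{-2k}$. By (8), $\|H\|\le\sigma/4$ for large $N$, except with probability $BNe^{-2k}$. These probabilities sum to $N^{-\omega(1)}$, so (6) proves part (b). ∎

## B Proof of Theorem 4.2

Let $f_{uv}=\hat U_{up}\hat U_{vq}\phi^b$. The standardized coefficient is $I(f)/\eta$, where $\eta^2=\langle f^2\rangle\ge\alpha_N$, and we have $|f|\le L\mu_N/N$. For real $\theta$, the bound $|e^{iy}-1-iy+y^2/2|\le|y|^3/6$ gives
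$$\Big|\big\langle e^{i\theta f/\eta}-1-i\theta f/\eta\big\rangle+\frac{\theta^2}2\Big|\le\frac{|\theta|^3\langle|f|^3\rangle}{6\eta^3}\le\frac{|\theta|^3L\mu_N}{6N\sqrt{\alpha_N}}\to0 .$$
By (3), the characteristic function of $I(f)/\eta$ tends to $e^{-\theta^2/2}$. Lévy's continuity theorem completes the proof. ∎

## C Proof of Proposition 5.1

For large $N$ we have $\|U\|_{2,\infty}=s^{-1/2}$, so (1) holds.

The first row of $X$ has nonnegative integer entries, so
$$\|X\|^2\ge\sum_jX_{1j}^2\ge\sum_jX_{1j}.$$
The last sum is Poisson with mean at least $\sqrt{(s-1)(N-1)}=\omega(s^2)$. Hence $\|X\|/s\to\infty$ in probability.

Let $X'$ be $X$ without its first row and column. The norm of $\mathbb EX'$ and its row and column sums are at most $s$. Lemma 1 with $k=\lceil\log N\rceil$ and $d=s$ gives $\|X'\|=O_{\mathbb P}(s)$.

Let $J=\{i\ge2:X_{i1}=0\}$. Restricting $\|X\|\,\hat U=X\hat V$ to the rows in $J$ gives
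$$\|\hat U_J\|\le\|X'\|/\|X\|=o_{\mathbb P}(1).$$
For $i\ge2$ we have $\mathbb P(X_{i1}\neq0)\le sU_1U_i\le\sqrt{s/(N-1)}$, and therefore
$$\mathbb E\|U_{J^c}\|^2\le\frac1s+\sqrt{\frac{s}{N-1}}\to0 .$$
It follows that $|\hat U^\top U|\le\|\hat U_J\|+\|U_{J^c}\|=o_{\mathbb P}(1)$. Thus $\min_{Q=\pm1}\|\hat UQ-U\|^2=2-2|\hat U^\top U|\to2$ in probability. ∎
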